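# WAVE: Limits of Efficient Approximation on Action Set Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu et al. (2018) slow the spread of sensitive information by moving transmission probability among $m$ users in fixed pairwise transfers. Their algorithm **BLAG** is compared with an unspecified fraction $\alpha$ of the best combination of transfers. We study how large $\alpha$ can be in polynomial time when every set of at most two transfers is valid, so that the action set graph is complete.

Unless NP = RP, the worst-case factor is $O(1/m)$, even with known bounded degrees and at most $m^2$ transfers (several are allowed per pair of users). If all baseline probabilities are at most $\xi\le 1/4$, a new randomized algorithm, **WAVE**, attains $\Omega(1/(m(1+\xi\ln m)))$. For $1/m\le\xi\le1/\ln m$ the answer is therefore $\Theta(1/m)$, while the factor of BLAG can be $O(1/m^2)$. The new factor can be learned with $\tilde O(\sqrt T)$ approximation regret.

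## 1 Introduction

A social platform can slow a rumor without reducing its traffic by shifting transmission probability toward users with few contacts. Lu et al. (2018) treat this as a combinatorial bandit with $M$ base-actions, where $M$ can be of order $m^2$. Each base-action moves a fixed amount of probability between two users. An *action set graph* (ASG) records which pairs of base-actions can be combined.

They state a regret bound of order $M\sqrt T$ for BLAG. Its benchmark is $\alpha$ times the optimum, where $\alpha$ is the factor of a greedy subroutine, and $\alpha$ is never evaluated. The meaning of the bound thus depends on one question: **which fraction of the optimum can an efficient algorithm guarantee?**

The difficulty does not come from finding cliques in the ASG. A large transfer to a high-degree user may pay only if many smaller transfers carry nearly all of it onward. This dependence is present even when the ASG is complete. It also defeats the natural linear relaxation, which can use a profitable sliver of a transfer that is harmful as a whole.

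Our algorithm adds spare copies of selected transfers to the relaxation. These copies reserve the onward capacity needed to absorb rounding errors. We show that only $O(m)$ transfers of an optimal solution escape this treatment, and that each can be handled separately.

We prove the following.

- **A limit.** Unless NP = RP, no polynomial-time algorithm guarantees a factor $C/m$, even on a complete ASG. No polynomial-time learner has $\mathrm{poly}(m)\,T^{1-\Omega(1)}$ regret at that factor (Theorem 3).
- **A matching algorithm.** On a complete ASG with $\xi\le1/4$, WAVE has factor $\Omega(1/(m(1+\xi\ln m)))$. If the total probability is at most 1, validity of single base-actions suffices, at a loss logarithmic in the spread of their amounts (Theorem 1).
- **A learner.** Under either condition, that factor is attained with regret of the order stated for BLAG at $M=\Theta(m^2)$, up to logarithms and an additive term (Theorem 2). BLAG itself guarantees a factor of at most $3/(M-1)$ (Proposition 1).

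## 2 Preliminary

### 2.1 Transfer Model

There are $m\ge2$ target nodes with degrees $D_i$ and baseline probabilities $s_i\in[0,\xi]$. Lu et al. write $\beta_0$ for $s$. Let $B_0=\sum_i s_i$.

A base-action is an *arc* $e$ that moves an amount $w_e>0$ from its tail $u_e$ to its head $v_e\ne u_e$. As in their model, one pair of nodes may carry several arcs. We identify a set of arcs with its indicator vector. For a vector $x$ on the arcs, put

$$\mathrm{in}_x(i)=\sum_{v_e=i}w_ex_e,\qquad \mathrm{out}_x(i)=\sum_{u_e=i}w_ex_e,\qquad d_x=\mathrm{out}_x-\mathrm{in}_x .$$

A set $S$ is *valid* if $0\le s-d_S\le1$. Its *gain* is $p(S)=D\cdot d_S$, the negative of the reward that BLAG minimizes. For any potential $y\in\mathbb R^m$,

$$p(x)=(D-y)\cdot d_x+\sum_e x_ew_e(y_{u_e}-y_{v_e}).\tag{1}$$

### 2.2 Problem Statement

Let $\mathrm{OPT}\ge0$ be the largest gain of a valid set. In round $t$, a learner who does not know $D$ plays a valid set $S_t$. It sees the gain of each played arc plus independent $N(0,\sigma^2)$ noise. Its approximation regret is

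$$R_\alpha(T)=\alpha T\cdot\mathrm{OPT}-\mathbb E\sum_{t\le T}p(S_t).$$

Our positive results hold under either of two conditions, each with its own parameter $\Lambda$.

- **(A)** Every set of at most two arcs is valid, and $\xi\le1/4$. Here $\Lambda=1+\xi\ln m$.
- **(B)** Every single arc is valid, and $B_0\le1$. Here $\Lambda=1+\log_2(w_{\max}/w_{\min})$.

BLAG also presupposes that single arcs are valid, since its exploration starts from an unchecked arc. Under this assumption the best single arc gives the factor $1/M$. Throughout, inputs are rational and random numbers are generated to polynomially many bits.

## 3 Algorithm

In this section $D$ is known and may be any rational vector.

### 3.1 Classifying the Base-Actions

We divide the arcs into *followers* $F$, *pilots* $\Pi$ and *rejected* arcs. For $q\in\mathbb R^m$ and a node set $W$, let

$$\Phi_q(W)=\sum_{i\in W}q_i-\sum_{f\in F:\ u_f\in W,\ v_f\notin W}w_f .$$

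Let $W(H,q)$ be the largest maximizer of $\Phi_q$ among subsets of $H$. It is found by a minimum cut computation. Put $H_\theta=\{i:D_i>\theta\}$.

Start with $F=\Pi=\varnothing$. Scan the arcs by nonincreasing tail degree, breaking ties by nonincreasing amount. Treat each arc $e$ as follows.

1. If some pilot $g$ has $v_g=v_e$ and $w_e\le2w_g$, make $e$ a follower with *guard* $g$.
2. Otherwise, if $v_e\notin W(H_{D_{u_e}},\,5s+5\,\mathrm{in}_\Pi+5\,\mathrm{in}_e)$, make $e$ a pilot.
3. Otherwise reject $e$.

Successive pilots with the same head more than double in amount, so they have distinct tails. The test in step 2 involves only followers whose tails have larger degree. Later additions to $F$ therefore do not change it.

### 3.2 A Relaxation with Spare Copies

For an injection $z\in\mathbb R^m_{\ge0}$, define

$$L(z)=\max\{p(x)+p(\phi):\ x\in[0,1]^F,\ \phi\in[0,5]^\Pi,\ d_x\le5s+z+\mathrm{in}_\phi\}.$$

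Thus each pilot may be used five times without drawing on its tail. For a rejected arc $e$, put $\gamma_e=p(e)+L(\mathrm{in}_e)-L(0)$.

**Lemma 1.** *(i) $L(0)$ has an optimal solution with $\phi\equiv5$. (ii) Some set $X$ of at most $5m$ rejected arcs satisfies $\mathrm{OPT}\le L(0)+\sum_{e\in X}\gamma_e$.*

**Lemma 2.** *Let $c$ be a linear function. An optimal solution of $L(z)$ can be turned in polynomial time, without decreasing $\phi$, into an optimal solution $(x,\phi)$ and an acyclic set $S\subseteq\operatorname{supp}x$ such that*

$$c(S)\ge c(x),\qquad |d_S-d_x|\le2s+\tfrac45\,\mathrm{in}_\phi .$$

### 3.3 Waves

Let $S$ be acyclic and let $\nu\ge\max(\mathrm{out}_S,\mathrm{in}_S)$ coordinatewise. For $z\ge0$, define a vector $x[z]$ on $S$ in topological order by

$$x[z]_f=\frac{z_{u_f}+\mathrm{in}_{x[z]}(u_f)}{\nu_{u_f}} .$$

This map is linear and monotone in $z$, and $x[\nu-\mathrm{in}_S]=S$. For $0\le z\le\nu-\mathrm{in}_S$,

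$$d_{x[z]}\le z,\quad\text{with equality wherever }\nu=\mathrm{out}_S.\tag{2}$$

**Definition 1.** A *wave* consists of such $S$ and $\nu$, an injection $z\le\nu-\mathrm{in}_S$, and a set $P$ of *starters* disjoint from $S$. Either $P=\varnothing$ and $z=s_i\mathbf 1_i$ for one node $i$, or the starters have a common head and distinct tails and $z=\mathrm{in}_P$. Its *value* is $p(P)+p(x[z])$.

**Lemma 3.** *In polynomial time one can list at most $2m+M$ waves whose largest value $\omega$ satisfies $L(0)\le18m\omega$, and $\gamma_e\le\omega$ for every rejected arc $e$.*

**Lemma 4.** *Assume (A) or (B). Given a wave, one can sample in polynomial time a list of $J\le5m$ valid sets, with $\mathbb EJ\le8\Lambda$, whose expected total gain is the value of the wave.*

### 3.4 The Complete Algorithm

WAVE classifies the arcs and takes the best wave from Lemma 3. It applies Lemma 4 independently $230m^2$ times. It returns the best set found, or $\varnothing$ if that is better.

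**Theorem 1.** *Assume (A) or (B). WAVE runs in polynomial time and returns a valid set of nonnegative gain. With probability at least $1/2$, this gain is at least $\alpha_0\,\mathrm{OPT}$, where*

$$\alpha_0=\frac1{368\,m\Lambda}.$$

## 4 Regret Analysis

### 4.1 Regret Bound with WAVE

WAVE accepts only gains that come from a degree vector, so confidence bonuses cannot be added arc by arc. We perturb the estimated degrees instead.

Suppose that $D\in[0,n]^m$ and $\sigma>0$, and that $n$, $\sigma$ and $T$ are known. Put

$$\rho=\sigma^2/n^2,\qquad \ell=\ln\bigl(3+2MT(1+1/\rho)\bigr),\qquad r=3\sigma\sqrt{m\ell}.$$

In round $t$, let $\Sigma_t=\rho I+\sum_{\tau<t}\sum_{e\in S_\tau}d_ed_e^\top$, and let $\hat D_t$ be the corresponding ridge estimate. Draw $K=\lceil14\ell\rceil$ independent vectors from $N(\hat D_t,r^2\Sigma_t^{-1})$ and run WAVE on each. Play the output with the largest gain under its own vector.

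Let $B$ be the largest difference between the gains of two valid sets.

**Theorem 2.** *Under (A) or (B), this polynomial-time learner satisfies*

$$R_{\alpha_0}(T)=O\bigl(\sigma m\sqrt{MT}\,\ell^{3/2}+Bm\ell\bigr).$$

For $M=\Theta(m^2)$ the first term is $\tilde O(\sigma M\sqrt T)$.

### 4.2 Optimality of the Factor

**Theorem 3.** *There is an absolute constant $C$ with the following property. Consider instances satisfying (A), with $B_0\le1/m$, $M\le m^2$ and integer degrees in $[1,C]$. Unless NP = RP:*

1. *No randomized polynomial-time algorithm that is given $D$ returns, on every such instance, a valid set of expected gain at least $(C/m)\,\mathrm{OPT}$.*
2. *For fixed $\sigma\ge0$ and $\kappa>0$, no learner running in time polynomial in the input size and $T$ has $R_{C/m}(T)\le\mathrm{poly}(m)\,T^{1-\kappa}$ on all such instances.*

Under (A), Theorems 1 and 3 match up to a constant for $1/m\le\xi\le1/\ln m$. For larger $\xi\le1/4$ they match up to $O(\log m)$.

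Theorem 3 chooses the baseline probabilities, whereas Lu et al. draw them uniformly. A weaker polynomial barrier remains in that case.

**Corollary 1.** *Fix $0<\xi\le1/4$. Unless NP = RP, no randomized polynomial-time algorithm has, for at least half of the draws $s\sim U(0,\xi)^m$, expected factor $Cm^{-1/3}$ on every degree vector and every action set satisfying (A).*

### 4.3 Comparison with BLAG

The exploitation step of BLAG returns a valid subset of $\lfloor\sqrt m\rfloor$ uniformly sampled arcs.

**Proposition 1.** *For $M\ge m\ge3$, there is an instance satisfying (A) and (B) on which every such rule has expected gain at most $3\,\mathrm{OPT}/(M-1)$, whatever its estimates.*

BLAG explores in only $O(\sqrt T)$ rounds in expectation. On this instance its regret is therefore linear in $T$ for every $\alpha>3/(M-1)$.

## 5 Related Works

Approximation regret was developed by Kakade, Kalai and Ligett (2009), and by Chen, Wang and Yuan (2013) for semi-bandits. Quinn and Aggarwal (2026) give a recent general treatment. These frameworks start from an offline guarantee. For the transfer problem we know of no earlier guarantee beyond $1/M$.

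Takemura et al. (2021) obtain regret $\tilde O(d\sqrt{kT}+dk)$ with $d$ features and $k$ played arms, given an oracle for arbitrary arm weights. Theorem 2 has the same leading order. Its analysis follows Abbasi-Yadkori, Pál and Szepesvári (2011) and Agrawal and Goyal (2013), with repeated sampling as in Oh and Iyengar (2019). What is new is the oracle and the optimality of its factor.

The balance constraints are those of the NP-hard bank clearing problem, whose objective is payment volume (Güntzer, Jungnickel and Leclerc 1998; Shafransky and Doudkin 2006). Tiwari et al. (2022) give a fixed-parameter algorithm for it. Packing programs with two nonzero entries per column, such as demand matching, admit constant factors (Shepherd and Vetta 2007; Pritchard and Chakrabarty 2011). Theorem 3 shows that opposite signs destroy this, even when all pairs of columns are feasible.

Our proofs borrow nested minimum cuts (Gallo, Grigoriadis and Tarjan 1989), iterated rounding (Beck and Fiala 1981) and dependent rounding (Srinivasan 2001).

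## 6 Conclusion

On a complete ASG with small baseline probabilities and $M=\Theta(m^2)$, the worst-case factor can be raised from BLAG's $O(1/m^2)$ to order $1/m$. It cannot be raised further unless NP = RP. We have not determined the best factor for uniformly random baselines, or for action sets with one arc per ordered pair. We also do not know whether $\Lambda$ is necessary.

## Appendix

**Proof of Lemma 1:**

*Nested cuts.* The function $\Phi_q$ is supermodular. Let $H\subseteq H'$ and $q\le q'$, and let $W,W'$ be maximizers for $(H,q)$ and $(H',q')$. Then

$$\Phi_{q'}(W\cup W')-\Phi_{q'}(W')\ge\Phi_q(W)-\Phi_q(W\cap W')\ge0 .$$

So the largest maximizer $W(H,q)$ exists and increases with $H$ and $q$.

*The dual.* Writing the multipliers as $D-y$, duality gives $L(z)=\min_{y\le D}h_z(y)$, where

$$h_z(y)=(D-y)\cdot(5s+z)+\sum_{f\in F}w_f(y_{u_f}-y_{v_f})^++5\sum_{g\in\Pi}w_g(D_{u_g}-y_{v_g})^+.\tag{3}$$

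Let $\Pi_\theta=\{g\in\Pi:D_{u_g}>\theta\}$ and $q_\theta=5s+z+5\,\mathrm{in}_{\Pi_\theta}$. Writing each term as an integral over levels gives

$$h_z(y)=\int\Bigl[\sum_{i\in H_\theta}(5s_i+z_i)+5\sum_{g\in\Pi_\theta}w_g-\Phi_{q_\theta}(\{y>\theta\})\Bigr]d\theta ,$$

and $\{y>\theta\}\subseteq H_\theta$. The sets $W(H_\theta,q_\theta)$ decrease with $\theta$ and are right-continuous. They contain all nodes for $\theta<\min D$ and are empty for $\theta\ge\max D$. Hence they are the level sets $\{y^z>\theta\}$ of an optimal dual solution $y^z$.

*Part (i).* Add $\delta w_g$ to the gain of each pilot $g$, for a small $\delta>0$. The construction above still applies, with $\Pi_\theta=\{g:D_{u_g}+\delta>\theta\}$. Let $\theta$ be the tail degree of some pilot. For $z=0$, the level set at $\theta$ is now the set computed when the last pilot of tail degree $\theta$ was accepted.

Whenever a pilot is accepted, the computed set avoids its head. That set is then also a maximizer without the new pilot's term. It therefore lies in the set computed for the previous pilot of the same tail degree, if there is one. So the last set avoids the heads of all pilots of tail degree $\theta$.

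Thus $y_{v_g}\le D_{u_g}<D_{u_g}+\delta$ for every pilot, and complementary slackness forces $\phi\equiv5$. Letting $\delta\to0$ proves (i).

*Part (ii).* Let $e$ be rejected and suppose $z_{v_e}\ge5w_e$. For $\theta<D_{u_e}$, the pair $(H_\theta,q_\theta)$ dominates the pair used in the test of $e$. Hence $v_e\in W(H_\theta,q_\theta)$, and

$$y^z_{v_e}\ge D_{u_e}.\tag{4}$$

Fix an optimal valid set $S^*$. For each head, put into $X$ the five rejected arcs of $S^*$ entering it with the largest tail degrees, or all of them if there are fewer. Let $z=\mathrm{in}_X$ and $y=y^z$.

Consider a rejected arc $f\in S^*\setminus X$. Applying (4) to the smallest of the five chosen arcs into $v_f$ gives $y_{v_f}\ge D_{u_f}\ge y_{u_f}$. So the term of $f$ in (1) is nonpositive. For the other terms we use $d_{S^*}\le s$ and $y\le D$, and obtain

$$\mathrm{OPT}\le h_0(y)+\sum_{e\in X}w_e(D_{u_e}-y_{v_e})=h_z(y)+p(X)=L(z)+p(X).$$

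The function $h_0$ is submodular, being a sum of one-variable functions and convex functions of differences. For $z,z'\ge0$ and $y,y'\le D$ it follows that

$$h_{z+z'}(y\vee y')+h_0(y\wedge y')\le h_z(y)+h_{z'}(y').$$

So $L(\cdot)-L(0)$ is subadditive. Applying this to $z=\sum_{e\in X}\mathrm{in}_e$ proves (ii). ∎

**Proof of Lemma 2:**

Suppose $x_f>0$ while the guard $g$ of $f$ has $\phi_g<5$. Shift flow from $f$ to $g$, keeping $w_fx_f+w_g\phi_g$ fixed, until $x_f=0$ or $\phi_g=5$. This preserves feasibility. It does not lower the objective, because $D_{u_g}\ge D_{u_f}$. After all such shifts, cancel directed cycles in $x$, which changes neither $d_x$ nor $p(x)$. Call the result $(x,\phi)$.

Now round a copy of $x$. Call a node active if at least three fractional arcs touch it. While fractional arcs remain, they outnumber the active nodes. Maximize $c$ over the fractional coordinates in $[0,1]$, keeping the net outflow of every active node fixed. A vertex optimum makes another arc integral. Repeating this gives $S\subseteq\operatorname{supp}x$ with $c(S)\ge c(x)$.

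Once a node $i$ is inactive, at most two of its arcs change. An arc leaving $i$ has amount at most $s_i$, since single arcs are valid. An arc of $\operatorname{supp}x$ entering $i$ has a guard with $\phi_g=5$, so its amount is at most $2w_g\le\frac25\mathrm{in}_\phi(i)$. The error bound follows. ∎

**Proof of Lemma 3:**

Fix an optimal dual solution $y$ of $L(0)$. Put $\lambda=D-y\ge0$ and $c_f=w_f(y_{u_f}-y_{v_f})$, and use this $c$ in Lemma 2. By (1), $p(x)=\lambda\cdot d_x+c(x)$.

*Waves for $L(0)$.* Round a solution with $\phi\equiv5$, and put $\pi=\mathrm{in}_\Pi$. Complementary slackness gives three facts:

- $c_f\ge0$ on $S$, and $c(S)\ge c(x)=\sum_{f\in F}c_f^+$;
- $D_{u_g}\ge y_{v_g}$ for every pilot $g$;
- $d_x=5s+5\pi$ wherever $\lambda>0$.

By Lemma 2, $d_S\le7s+9\pi$ everywhere, and $d_S\ge s+\pi$ wherever $\lambda>0$. Take $\nu=\max(\mathrm{out}_S,\mathrm{in}_S+s+\pi)$. Then $\nu-\mathrm{in}_S\le9(s+\pi)$, so $c(S)\le9c(x[s+\pi])$. Also $\nu=\mathrm{out}_S$ wherever $\lambda>0$.

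Put

$$G=\lambda\cdot s+\sum_{g\in\Pi}w_g(D_{u_g}-y_{v_g})=\lambda\cdot(s+\pi)+p(\Pi).$$

We have $G\ge0$, so (2) and (3) give

$$L(0)\le5G+c(S)\le9\bigl(G+c(x[s+\pi])\bigr)=9\bigl(p(\Pi)+p(x[s+\pi])\bigr).$$

By linearity, the last bracket is the sum of $2m$ wave values. Each node $i$ contributes one wave with injection $s_i\mathbf 1_i$, and one whose starters are the pilots into $i$.

*A wave for a rejected arc $e$.* Let $z=\mathrm{in}_e$. Round an optimal solution of $L(z)$ to obtain $(x,\phi)$ and $S$, and put $\epsilon=d_S-d_x$. Take $P=\{e\}$ and $\nu=\max(\mathrm{out}_S,\mathrm{in}_S+z)$.

Then $S=x[z]+x[z']$ with $z'=(d_S-z)^+$. Feasibility gives $d_S-z\le5s+\mathrm{in}_\phi+\epsilon$. The right side is nonnegative by Lemma 2, so it also bounds $z'$. By (2) and (3),

$$p(x[z'])+p(\phi)\le\lambda\cdot(5s+\epsilon)+\sum_{f\in F}c_f^++\sum_{g\in\Pi}\phi_gw_g(D_{u_g}-y_{v_g})\le L(0)+\lambda\cdot\epsilon .$$

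On the other hand, $c(S)\ge c(x)$ gives $p(S)+p(\phi)\ge L(z)+\lambda\cdot\epsilon$. On subtracting, the rounding error cancels, and $p(x[z])\ge L(z)-L(0)$. So this wave has value at least $\gamma_e$. ∎

**Proof of Lemma 4:**

*Sampling.* We build a random set $A\subseteq S$ by visiting the nodes in topological order. At node $i$ the waiting amount is $I_i=z_i+\mathrm{in}_A(i)\le\nu_i$. Give each arc of $S$ leaving $i$ the probability $I_i/\nu_i$.

While two of these probabilities are fractional, change them by a mean-zero random step that preserves their amount-weighted sum and makes one of them integral. Round the last fractional probability, if any, by a coin. Call that arc the *extra arc* of $i$.

The other chosen arcs leaving $i$ have total amount at most $I_i$. The conditional mean of the whole outflow is also at most $I_i$. By induction, $\mathbb EA=x[z]$, so $\mathbb E\,p(A\cup P)$ is the value of the wave.

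*Case (A).* The total amount waiting at unvisited nodes is a nonnegative supermartingale. It starts at $\|z\|_1$. We use the lemma only for the waves of Lemma 3, and its statement in this case should be read as restricted to them. They satisfy $\|z\|_1\le2\xi$, since arcs have amount at most $\xi$ and pilots at one head more than double.

The waiting total grows by at most $\xi$ per node, so its maximum $\mu$ is at most $(m+2)\xi$. The maximal inequality gives

$$\mathbb E\mu\le\int_0^{(m+2)\xi}\min(1,2\xi/a)\,da\le2\xi(1+\ln m).$$

Put $J=2\lfloor2\mu\rfloor+6$. Then $J\le m+8\le5m$ and $\mathbb EJ\le8\Lambda$.

We partition $A\cup P$ into $J$ pieces. Put $P$ into piece 1 and visit the nodes again in the same order. The *load* of a piece is the total amount of its arcs entering unvisited nodes. The loads always sum to at most $\mu$.

At node $i$, call a piece *restricted* if it is piece 1 or its load exceeds $1/2$. At most $J/2-2$ pieces are restricted. A restricted piece gets an allowance equal to its inflow at $i$. Every other piece gets its inflow plus $s_i$.

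Assign the arcs of $A$ leaving $i$, largest first, to pieces with enough unused allowance. The first arc fits into an unrestricted piece. Every later arc has amount at most $s_i/2$, because pairs are valid. If one of them fit nowhere, the amount already assigned would exceed

$$\mathrm{in}_{A\cup P}(i)+(J/2+2)s_i-Js_i/2=\mathrm{in}_{A\cup P}(i)+2s_i .$$

This is impossible, since $\mathrm{out}_A(i)\le I_i+s_i\le\mathrm{in}_{A\cup P}(i)+2s_i$.

Every piece has net outflow at most $s$. For piece 1, this uses that the starters have distinct tails. The load of a restricted piece does not grow, and any other load grows by at most $\xi$. So all loads, and hence all inflows, are at most $3/4$. As $s\le1/4$, every piece is valid.

*Case (B).* Since $B_0\le1$, a set is valid as soon as its net outflow is at most $s$. The waves of Lemma 3, to which we again restrict the statement, have at most $\min(m,\Lambda)$ starters. By linearity, it suffices to produce two valid sets for a wave with at most one starter.

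Let $u$ be the tail of the starter, or the injected node if there is no starter. Sample as above, but withhold the extra arc of $u$ and continue without it. Together with the starter, the result is valid. Indeed, at $u$ the net outflow is at most the starter's amount or the injected amount $s_u$. At every other node it is at most the amount of one extra arc.

If an arc was withheld, start a second set with that arc alone, and continue sampling independently at the nodes after $u$. This set is valid for the same reason. The conditional expected gain of the arcs sampled after $u$ is linear in the amounts then waiting. Dividing these amounts between two continuations therefore preserves the expected total gain. ∎

**Proof of Theorem 1:**

Assume $\mathrm{OPT}>0$. Since $L(0)\ge0$, we have $\omega\ge0$, and Lemmas 1 and 3 give $\mathrm{OPT}\le23m\omega$. Let $Y\in[0,\mathrm{OPT}]$ be the best gain among $\varnothing$ and the sets from one application of Lemma 4. Then

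$$\omega\le\mathbb E[JY]\le\frac\omega2+5m\,\mathrm{OPT}\cdot\Pr\Bigl(Y>\frac{\omega}{16\Lambda}\Bigr).$$

This probability is thus at least $1/(230m^2)$. Some repetition succeeds with probability at least $1-1/e$, and $\omega/(16\Lambda)\ge\alpha_0\mathrm{OPT}$. ∎

**Proof of Theorem 2:**

Theorem 2 of Abbasi-Yadkori, Pál and Szepesvári (2011) states that, with probability at least $1-1/T$, for all $t$,

$$\|\hat D_t-D\|_{\Sigma_t}\le\sigma\sqrt{\ln\det(\Sigma_t/\rho)+2\ln T}+\sqrt\rho\,\|D\|_2 .$$

For $t\le T+1$ we have $\ln\det(\Sigma_t/\rho)\le m\ell$, so the right side is at most $r$.

Fix a round whose history satisfies this bound. A sampled vector $\tilde D$ has $\tilde D\cdot d_{S^*}\ge\mathrm{OPT}$ with probability at least $\Pr(N(0,1)\ge1)>1/7$. By Theorem 1, the selected vector therefore has $\tilde D\cdot d_{S_t}\ge\alpha_0\mathrm{OPT}$, except with probability $e^{-K/14}\le1/T$.

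Except with a further probability $1/T$, all samples and all arcs satisfy

$$|(\tilde D-D)\cdot d_e|\le r\bigl(1+\sqrt{2\ln(2MKT)}\bigr)\|d_e\|_{\Sigma_t^{-1}} .$$

Put $\psi_t=\sum_{e\in S_t}\|d_e\|^2_{\Sigma_t^{-1}}$. By Cauchy–Schwarz, the regret of the round is then $O(r\sqrt{\ell M\psi_t})$.

Since $\det\Sigma_{t+1}\ge(1+\psi_t)\det\Sigma_t$, we have $\sum_t\min(1,\psi_t)\le2m\ell$. Rounds with $\psi_t>1$ cost at most $2Bm\ell$ in total. The failure events cost at most $3B$ in expectation. The remaining rounds cost $O(r\sqrt{\ell M}\cdot\sqrt{2m\ell T})$. ∎

**Proof of Theorem 3:**

We use the following result of Feige (1998). For some $\varepsilon>0$, it is NP-hard to distinguish satisfiable formulas from those in which at most a $1-\varepsilon$ fraction of the clauses can be satisfied, even if each clause has three literals and each variable occurs five times.

Given such a formula with $k\ge3$ clauses, form a graph $\Gamma$ on the $3k$ literal occurrences. Join two occurrences if they share a clause or are complementary. Its maximum degree is at most 6, so it has at most $9k$ edges. Its independence number is $k$ in the first case and at most $(1-\varepsilon)k$ in the second.

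*Construction.* Amounts and gains are measured in a unit $\eta\le1/(40k^2)$. Create nodes $\mathsf a,\mathsf b,\mathsf o$, and one node for each vertex and each edge of $\Gamma$. This makes at most $13k$ nodes. Put $Q=\lceil6/\varepsilon\rceil$. Give $\mathsf o$ degree 1, $\mathsf a$ degree 2, and all other nodes degree $Q+1$. The arcs are:

| From | To | Number of arcs | Amount of each |
|---|---|---|---|
| $\mathsf a$ | $\mathsf b$ | 1 | $6k^2$ |
| $\mathsf b$ | each vertex node | 1 | $6k$ |
| vertex node $i$ | each incident edge node | $k$ | 1 |
| vertex node $i$ | $\mathsf o$ | $(6-\deg_\Gamma i)k$ | 1 |
| each edge node | $\mathsf o$ | $k$ | 1 |

Take any baselines with $s_{\mathsf a}\in[6k^2,12k^2]$, $s_{\mathsf b}\in[12k,24k]$, and $s_i\in[2,4]$ elsewhere. They sum to at most $40k^2$, so the upper limit on probabilities never binds. Each baseline covers any one or two arcs leaving its node, so every set of at most two arcs is valid.

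For a valid set $S$, let $Z$ be the amount entering $\mathsf o$, and let $\chi\in\{0,1\}$ indicate the arc $\mathsf a\to\mathsf b$. Then

$$p(S)=QZ-6k^2(Q-1)\chi\le40Qk^2 .$$

*Satisfiable case.* Choose $\mathsf a\to\mathsf b$ and the arcs from $\mathsf b$ to an independent set of size $k$. Add all arcs leaving these vertex nodes and their incident edge nodes. Inflow equals outflow at every node except $\mathsf a$ and $\mathsf o$. Hence $Z=6k^2$ and $\mathrm{OPT}\ge6k^2$.

*Unsatisfiable case.* Let $U$ be the set of vertex nodes whose arc from $\mathsf b$ is chosen, and let $e(U)$ count the edges of $\Gamma$ inside $U$. Validity at $\mathsf b$ gives $|U|\le k\chi+4$.

Consider the vertex nodes outside $U$ together with the edge nodes that have no endpoint in $U$. No chosen arc enters this group from outside, so it sends out at most $48k$. The other arcs into $\mathsf o$ have total amount $k(6|U|-e(U))$. Thus

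$$Z\le k\bigl(6|U|-e(U)\bigr)+48k .$$

If $\chi=0$, then $p(S)\le72Qk$. If $\chi=1$, we use $e(U)\ge|U|-(1-\varepsilon)k$ to get $Z\le(6-\varepsilon)k^2+68k$. Then $p(S)\le(6-Q\varepsilon)k^2+68Qk\le68Qk$. Hence $\mathrm{OPT}\le72Qk$.

*The reduction.* Pad with isolated nodes to $m=13k$. Take $\eta=1/(40k^2m)$ and $C=624Q$. The instance then lies in the stated class. In the satisfiable case, $(C/m)\mathrm{OPT}\ge288Qk$.

A random valid set of expected gain at least $144Qk$ has gain above $72Qk$ with probability at least $1/k$. Such a set certifies that we are in the satisfiable case. Repetition therefore proves part 1.

For part 2, simulate the learner for a polynomial horizon at which its regret per round is at most $144Qk$ units. In the satisfiable case, the set played in a uniformly random round has expected gain at least $144Qk$. ∎

**Proof of Corollary 1:**

Take $m=144k^3$ and $\eta=\xi/(12k^2)$, and draw $s$. The number of baselines in $[2\eta,4\eta]$ is binomial with mean $24k$. With probability tending to one there are at least $13k$ of them, and there are also nodes in the ranges required for $\mathsf a$ and $\mathsf b$. Build the construction above on these nodes. Since $Cm^{-1/3}\cdot6k^2\ge144Qk$, the same reduction applies. ∎

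**Proof of Proposition 1:**

Let $\mathsf a$ and $\mathsf b$ have degree 2, let $\mathsf o$ have degree 1, and leave the other nodes isolated. Use one arc $\mathsf a\to\mathsf b$ of amount $(M-1)\eta$, and $M-1$ arcs $\mathsf b\to\mathsf o$ of amount $\eta$. Set $s_{\mathsf a}=(M-1)\eta$ and all other baselines to $2\eta$. For small $\eta$, both (A) and (B) hold, and $\mathrm{OPT}=(M-1)\eta$.

A valid set without the large arc gains at most $2\eta$. The sample contains that arc with probability at most $\sqrt m/M$, and the gain is then at most $\sqrt m\,\eta$. So the expected gain is at most $(2+m/M)\eta\le3\eta$. ∎

## References

- Abbasi-Yadkori, Y.; Pál, D.; Szepesvári, C. 2011. Improved algorithms for linear stochastic bandits. *NIPS*.
- Agrawal, S.; Goyal, N. 2013. Thompson sampling for contextual bandits with linear payoffs. *ICML*.
- Beck, J.; Fiala, T. 1981. "Integer-making" theorems. *Discrete Applied Mathematics* 3.
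- Chen, W.; Wang, Y.; Yuan, Y. 2013. Combinatorial multi-armed bandit: General framework, results and applications. *ICML*.
- Feige, U. 1998. A threshold of ln n for approximating set cover. *Journal of the ACM* 45.
- Gallo, G.; Grigoriadis, M.; Tarjan, R. 1989. A fast parametric maximum flow algorithm and applications. *SIAM Journal on Computing* 18.
- Güntzer, M.; Jungnickel, D.; Leclerc, M. 1998. Efficient algorithms for the clearing of interbank payments. *European Journal of Operational Research* 106.
- Kakade, S.; Kalai, A.; Ligett, K. 2009. Playing games with approximation algorithms. *SIAM Journal on Computing* 39.
- Lu, Y.; Wu, X.; Meng, J.; Fu, L.; Wang, X. 2018. BLAG: Bandit on large action set graph. arXiv:1809.02711.
- Oh, M.; Iyengar, G. 2019. Thompson sampling for multinomial logit contextual bandits. *NeurIPS*.
- Pritchard, D.; Chakrabarty, D. 2011. Approximability of sparse integer programs. *Algorithmica* 61.
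- Quinn, C. J.; Aggarwal, V. 2026. Approximation regret for combinatorial bandits via feasible linearizations. arXiv:2612.26992.
- Shafransky, Y.; Doudkin, A. 2006. An optimization algorithm for the clearing of interbank payments. *European Journal of Operational Research* 171.
- Shepherd, F. B.; Vetta, A. 2007. The demand-matching problem. *Mathematics of Operations Research* 32.
- Srinivasan, A. 2001. Distributions on level-sets with applications to approximation algorithms. *FOCS*.
- Takemura, K., et al. 2021. Near-optimal regret bounds for contextual combinatorial semi-bandits with linear payoff functions. *AAAI*.
- Tiwari, S., et al. 2022. Wiser: Increasing throughput in payment channel networks with transaction aggregation. arXiv:2205.11597.
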